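# Non-local replicator-mutator dynamics and stochastic filtering: exact convergence rates and a sharp explosion criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathiraja and Wacker related a replicator-mutator equation with non-local quadratic fitness, driven by piecewise linear observations, to a modified Zakai equation. Their convergence theorem is pointwise in the trait variable and requires a smallness condition on the fitness parameters. Its proof treats a linear equation from which the interaction is absent. We prove convergence for the full non-local equation, for all parameters and in every $L^p$ with $p<\infty$, up to the explosion time of the limit. We find the exact almost sure rate together with its constant. Explosion is impossible for initial densities with Gaussian tails. For initial densities with finite moments of all orders, we determine exactly which parameters permit it. We also find the sharp parameter range in which the linear equation converges pointwise in mean on every time interval.

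## 1 Introduction

Bayesian updating reweights hypotheses by their likelihood, and selection reweights traits by their fitness. Pathiraja and Wacker [PW24a] developed this analogy in continuous time. They showed that a population adapting to smoothed observations approximates the optimal filter, and proposed a frequency-dependent fitness as a means of correcting misspecified filters. This paper establishes the continuous-observation limit of that frequency-dependent model.

### 1.1 Replicator-mutator equations

Let $g:\mathbb R^m\to\mathbb R^m$, $h:\mathbb R^m\to\mathbb R^n$ and $\mathcal L^*\rho=-\nabla\cdot(g\rho)+\frac12\nabla\cdot(\Sigma\nabla\rho)$. Given a piecewise linear path $Z^d$, the Crow-Kimura equation of [PW24a] is
$$
\begin{aligned}
\partial_t\rho_t^d(x)&=\mathcal L^*\rho_t^d(x)+\rho_t^d(x)\Big(\mathbb E_{z\sim\rho_t^d}[f_t(x,z)]-\mathbb E_{\rho_t^d\otimes\rho_t^d}[f_t]\Big),\\
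f_t(x,z)&=-\tfrac r2|h(x)-\dot Z_t^d|^2+s\,(h(x)-\dot Z_t^d)\cdot(h(z)-\dot Z_t^d).
\end{aligned}\tag{CK}
$$
Throughout, $r>0$, $s<r$ and $\kappa:=r-s$. Up to terms independent of $x$, the fitness of trait $x$ is
$$
V_t(x)=-\tfrac r2|h(x)|^2+h(x)\cdot(\kappa\dot Z_t^d+s\bar h_t^d),\qquad \bar h_t^d:=\int h\rho_t^d\,dx.\tag{1.1}
$$
For $s\ne0$ the population therefore acts on its own fitness landscape.

Quadratic interactions of this kind appear in [CHR06], and Gaussian solutions for linear $g,h$ are computed in [PW24b]. Probabilistic representations for local fitness functions are studied in [BL20]. Alfaro and Carles [AC14, AC17] found that a local fitness which is unbounded above can destroy the solution in finite time, in a way that depends on the initial tails. The fitness (1.1) is bounded above at each time, and the explosion found below is caused by the interaction.

### 1.2 Stochastic filtering and smoothed observations

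As in [PW24a], we fix a realisation $x^*$ of the signal $dX=g(X)dt+\Sigma^{1/2}dW$ and observe
$$
Z_t=\int_0^th(x_u^*)\,du+B_t,
$$
where $B$ is a standard Brownian motion. A general noise covariance $\Xi$ is covered by replacing $h,Z$ with $\Xi^{-1/2}h,\Xi^{-1/2}Z$. Divide $[0,T]$ into $d\ge2$ intervals of length $\delta=T/d$. Let $\lfloor t\rfloor$ be the last grid point not exceeding $t$, and let $B^d$ be the polygonal interpolation of $B$. The smoothed observation is given by
$$
\dot Z_t^d=h(x^*_{\lfloor t\rfloor})+\dot B_t^d .
$$

Much is known for the classical filter, $r=1$ and $s=0$. Hu, Kallianpur and Xiong [HKX02] treat polygonal observations with bounded $h$. Gyöngy and Stinga [GS13] obtain almost sure rates of every order below $1/2$ for linear equations with bounded smooth coefficients. For unbounded coefficients, Sun, Zhou and Yau [SZY26] prove local Lipschitz dependence on the observation path, which bounds the error by the uniform interpolation error. They assume a coercivity condition, a growth bound on $\Delta h$ and an exponentially weighted initial density. At grid times, related discretisations have order one under smoothness assumptions [Pic84, CKO21]. None of these works includes the interaction in (1.1).

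### 1.3 Main contributions

Theorem 3.1 of [PW24a] asserts that unnormalised densities converge in $p$th mean at each fixed $x$, provided $\kappa$ is below a threshold that decreases with $p$ and $T$. It states no rate, and its authors ask for convergence in $L^p(\mathbb R^m)$.

Two corrections to that theorem are needed, and both can be seen in Example 3.1 below.

- The linear equation [PW24a, (3.7)] used in its proof omits the term $s\,h\cdot\bar h^d$ of (1.1). For $s\neq0$, its normalisation does not in general solve (CK).
- The Itô coefficient of $|h|^2$ in the limit is $(\kappa^2-r)/2$. This equals the printed value $-s/2$ only when $\kappa=1$.

The correct limit of (CK) is
$$
\begin{aligned}
d\rho_t={}&\mathcal L^*\rho_t\,dt+\kappa\rho_t(h-\bar h_t)\cdot(dZ_t-\bar h_t\,dt)\\
&+\tfrac{\kappa^2-r}{2}\rho_t\Big(|h-\bar h_t|^2-\mathbb E_{\rho_t}|h-\bar h_t|^2\Big)dt,
\end{aligned}\tag{KS}
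$$
where $\bar h_t=\int h\rho_t\,dx$. For $r=1$, $s=0$ this is the Kushner-Stratonovich equation.

**Theorem (informal version of Theorem 3.2).** *For all $r>0$, $s<r$ and $1\le p<\infty$, almost surely, on every interval $[0,S]$ on which $\rho$ exists,*
$$
\lim_{d\to\infty}\frac{\sup_{t\le S}\|\rho_t^d-\rho_t\|_{L^p}}{\sqrt{\delta\log d}}=\frac{r-s}{\sqrt2}\max_{t\le S,\ |e|=1}\big\|e\cdot(h-\bar h_t)\rho_t\big\|_{L^p}.
$$

Here $h$ need only be Lipschitz, and $\Sigma$ may be degenerate. Our results are summarised below.

| Property | Parameter range | Theorem |
|---|---|---|
| Exact convergence rate before explosion | all $r,s$ | 3.2 |
| No explosion for Gaussian tails or bounded $h$ | all $r,s$ | 3.3(a) |
| No explosion in any model with finite moments | exactly when $s=0$, or when $2s\le r$ and $\kappa^2\le r$ | 3.3(b), (c) |
| Pointwise convergence of the linear equation in $p$th mean, for every model and $T$ | exactly when $p\kappa^2\le r$ | 4.1 |

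### 1.4 Notation

We write
$$
\varepsilon_d=\sqrt{\tfrac12\delta\log d},\qquad\beta^d=B-B^d,\qquad\|v\|_{p,k}=\|(1+|x|)^kv\|_{L^p(\mathbb R^m)} .
$$
The index $d=\infty$ refers to the observation $Z$ and is usually omitted. The symbols $\mathbb P,\mathbb E$ refer to $B$, and $\mathbb Q,\mathbb E^{\mathbb Q}$ refer to an independent $m$-dimensional Brownian motion $W$. The Lipschitz constants of $g,h$ are $L_g,L_h$.

For $\phi\in L^2(0,T)$ we put $B(\phi)=\int_0^T\phi\cdot dB$. The orthogonal projection onto functions constant on the grid intervals is $\Pi_d$, and $\Pi_\infty$ is the identity. Constants $C,c>0$ never depend on $d$. In almost sure statements they may depend on the observation path.

## 2 The replicator-mutator equation & Feynman-Kac solutions

**Assumption 2.1.** The drift $g$ is $C^1$ with bounded derivative, $h$ is globally Lipschitz, and $\Sigma$ is positive semidefinite. The initial density $\rho_0$ is bounded and continuous. The path $x^*$ is continuous and $\int_0^T|x_t^*-x^*_{\lfloor t\rfloor}|dt\le C\sqrt\delta$ for all $d$.

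Almost every signal path has the last property, by Lemma A.2(a). Assumption 2.1 is in force throughout.

**Assumption 2.2.** The density $\rho_0$ has finite moments of all orders.

Following [HKX02, PW24a], we use a Feynman-Kac representation, written here in terms of stochastic flows [Kun90]. Define
$$
\xi_t(y)=y+\int_0^tg(\xi_u(y))du+\Sigma^{1/2}W_t,\qquad H_t=h(\xi_t(y)),
$$
$$
A_t=\int_0^t|H_u|^2du,\qquad I_t^d=\int_0^tH_u\cdot dZ_u^d .
$$
We take a version of $I=I^\infty$ that is continuous in $(t,y)$, as Kolmogorov's criterion allows.

For a function $F(y,W)$ put $\langle F\rangle=\int\mathbb E^{\mathbb Q}[F(y,W)]\rho_0(y)dy$. The map $\xi_t$ is a diffeomorphism, with Jacobian determinant $J_t$. Hence the measure $\varphi\mapsto\langle\varphi(\xi_t)F\rangle$ has the density
$$
\mathcal T_tF(x)=\mathbb E^{\mathbb Q}\big[(\rho_0F/J_t)(\xi_t^{-1}(x))\big].
$$
For $u\in L^2(0,t;\mathbb R^n)$ set
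$$
w_t^d[u]=\exp\Big(\kappa I_t^d+s\int_0^tH_v\cdot u_v\,dv-\frac r2A_t\Big),\qquad \hat w_t^d[u]=\frac{w_t^d[u]}{\langle w_t^d[u]\rangle},
$$
and $\Psi_t^d[u]=\langle H_t\hat w_t^d[u]\rangle$. A *Feynman-Kac solution* consists of a continuous path $\bar h^d$ and densities $\rho^d$ such that
$$
\bar h_t^d=\Psi_t^d[\bar h^d],\qquad\rho_t^d=\mathcal T_t\hat w_t^d[\bar h^d].\tag{2.1}
$$

Averaging these weights over $B$ is what leads to a smallness condition. We estimate them with the observation path fixed instead. Call a family of functions $F(y,W)$ *tempered* if, for $\mathbb Q$-almost every $W$, all its members satisfy a common bound
$$
|F(y,W)|\le K(W)(1+|y|)^k\quad\text{for all }y,\qquad K\in\bigcap_{p<\infty}L^p(\mathbb Q).
$$
Sums and products of tempered families are tempered. The following lemma is proved in Section 5.1.

**Lemma 2.3 (Bounds for a fixed observation path).** *Almost surely, the following families are tempered:*

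*(a) $\varepsilon_d^{-1}(I_t^d-I_t)$, for $2\le d<\infty$ and $t\le T$;*

*(b) $\exp(\lambda|I_t^d|-\alpha A_t)$, for $2\le d\le\infty$ and $t\le T$, where $\lambda,\alpha>0$ are arbitrary but fixed.*

The next lemma is proved in Section 5.2.

**Lemma 2.4 (Maximal solutions).** *Under Assumption 2.2, almost surely, (2.1) has a unique maximal solution for each $2\le d\le\infty$. Either it exists on $[0,T]$, and we set $\tau_d=\infty$, or it exists on $[0,\tau_d)$ with $0<\tau_d\le T$ and $\int_0^{\tau_d}|\bar h^d_t|^2dt=\infty$. The density is continuous in $(t,x)$, and is continuous in $t$ for each norm $\|\cdot\|_{p,k}$ with $p<\infty$.*

*For finite $d$, it is the only distributional solution of (CK) among weakly continuous curves of probability measures with locally bounded second moments. For $d=\infty$, it is adapted and solves (KS) in the sense of distributions.*

Uniqueness for (KS) is always understood within the class (2.1). We write $\tau=\tau_\infty$.

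## 3 Non-local replicator-mutator dynamics and stochastic filtering

A solvable case shows the effect of the interaction.

**Example 3.1 (No mutation).** Let $m=n=1$, $g=0$, $\Sigma=0$, $h(x)=x$ and $\rho_0=\mathcal N(0,1)$. By (1.1), $\rho_t^d$ is Gaussian with variance $(1+rt)^{-1}$ and mean
$$
\kappa(1+rt)^{-\kappa/r}\int_0^t(1+ru)^{-s/r}dZ_u^d .
$$
Omitting $s\,h\cdot\bar h^d$ gives the unnormalised density $\rho_0(x)\exp(\kappa xZ_t^d-rtx^2/2)$. Its normalised mean is $\kappa Z_t^d/(1+rt)$, which differs from the true mean unless $s=0$. Itô's formula applied to its limit produces the coefficient $(\kappa^2-r)x^2/2$.

The main theorem is proved in Section 5.3.

**Theorem 3.2 (Exact convergence rate).** *Let $r>0$ and $s<r$, and suppose Assumptions 2.1 and 2.2 hold. Almost surely, for every $S\in(0,T]$ with $S<\tau$, we have $\tau_d>S$ for all large $d$, and the following statements hold.*

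*(a) For all $1\le p<\infty$ and $k\ge0$,*
$$
\sup_{t\le S}\big\|\rho_t-\rho_t^d-\kappa\,\beta_t^d\cdot(h-\bar h_t)\rho_t\big\|_{p,k}=o(\varepsilon_d),\tag{3.1}
$$
$$
\lim_{d\to\infty}\varepsilon_d^{-1}\sup_{t\le S}\|\rho_t^d-\rho_t\|_{p,k}=\kappa\max_{t\le S,\ |e|=1}\|e\cdot(h-\bar h_t)\rho_t\|_{p,k}.\tag{3.2}
$$

*(b) We have $\sup_{t\le S}|\rho_t^d(x)-\rho_t(x)|=O(\varepsilon_d)$, locally uniformly in $x$. If $\rho_0$ decays faster than every power, the same rate holds in every norm $\|\cdot\|_{\infty,k}$.*

The constant in (3.2) is positive unless $h$ is $\rho_t$-almost surely constant for each $t\le S$. The scale $\varepsilon_d$ is that of the largest of $d$ Brownian bridges. It also governs the uniform approximation of finite-dimensional diffusions [MG02].

It remains to decide when one may take $S=T$. The next theorem is proved in Sections 5.4 and 5.5.

**Theorem 3.3 (Explosion criterion).** *Suppose Assumptions 2.1 and 2.2 hold.*

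*(a) If $h$ is bounded, or if $\int e^{c|x|^2}\rho_0\,dx<\infty$ for some $c>0$, then almost surely $\tau_d=\infty$ for all $d\le\infty$.*

*(b) We have $\tau=\infty$ almost surely whenever*
$$
s=0,\qquad\text{or}\qquad 2s\le r\ \text{ and }\ (r-s)^2\le r.\tag{3.3}
$$

*(c) Suppose (3.3) fails, and let $T>0$. There is a model with $m=2$, $n=1$, $\Sigma=I$, linear $g$, smooth Lipschitz $h$ and smooth $\rho_0$ decaying faster than every power, with the following property. For every $x^*$, with positive probability, $\tau\le T$ and the $\rho_t$-mass of every compact set tends to zero as $t\uparrow\tau$.*

In case (a), bounded convergence also gives $\mathbb E\sup_{t\le T}\|\rho_t^d-\rho_t\|_{L^1}^p\to0$ for all $p,r,s,T$. On the event in (c), the approximations cannot converge in $C([0,T];L^1)$, because the limit would be a tight family that agrees with $\rho$ before $\tau$.

## 4 The linear equation & convergence in mean

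Set $\mu_t^d=\mathcal T_tw_t^d[0]$ and $q_t=\mathcal T_tw_t[0]$. These are the Feynman-Kac solutions of
$$
\begin{aligned}
\partial_t\mu_t^d&=\mathcal L^*\mu_t^d-\tfrac r2|h|^2\mu_t^d+\kappa\mu_t^d\,h\cdot\dot Z_t^d,\\
dq_t&=\mathcal L^*q_t\,dt+\tfrac{\kappa^2-r}2|h|^2q_t\,dt+\kappa q_t\,h\cdot dZ_t .
\end{aligned}\tag{4.1}
$$
This is the pair of equations compared in the proof of [PW24a, Theorem 3.1]. The following result is proved in Section 5.6.

**Theorem 4.1 (Moment threshold).** *Suppose Assumption 2.1 holds, and let $1\le p<\infty$ and $R>0$.*

*(a) For all $r,s,T$, almost surely $\sup_{t\le T,|x|\le R}|\mu_t^d(x)-q_t(x)|=O(\varepsilon_d)$.*

*(b) We have $\mathbb E\sup_{t\le T,|x|\le R}|\mu_t^d(x)-q_t(x)|^p\le C\varepsilon_d^p$ whenever*
$$
4p\,(p\kappa^2-r)\,T^2L_h^2\|\Sigma\|e^{2L_gT}<1.\tag{4.2}
$$
*In particular, this holds for every $T$ if $p\kappa^2\le r$.*

*(c) If $p\kappa^2<r$ and Assumption 2.2 holds, then $\mathbb E\sup_{t\le T}\|\mu_t^d-q_t\|_{L^p}^p\le C\varepsilon_d^p$.*

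*(d) Let $m=n=1$, $g=0$, $\Sigma=1$, $h(x)=x$ and $\rho_0=\mathcal N(0,1)$. If $(p\kappa^2-r)T^2>\pi^2$, then $\mathbb E|\mu_T^d(x)-q_T(x)|^p=\infty$ for every $x$ and every finite $d$.*

The mean $L^p$ convergence asked for in [PW24a] thus holds when $p\kappa^2<r$ and the initial moments are finite. It fails in general when $p\kappa^2>r$, which includes the classical Zakai equation with any $p>1$.

## 5 Proofs

Let
$$
N(W)=1+\|W\|_{C^{1/4}}+\sup_d\delta^{-1/2}\|W-W_{\lfloor\cdot\rfloor}\|_{L^2(0,T)},\qquad\Lambda=|y|+N .
$$
By Lemma A.2(a), $N$ has all moments. Put $\Delta_t=H_t-H_{\lfloor t\rfloor}$. Gronwall's inequality and Liouville's formula give, with deterministic constants,
$$
\begin{gathered}
|\xi_t|+|H_t|\le C\Lambda,\qquad |H_t(y)-H_t(y')|\le C|y-y'|,\\
|\xi_t^{-1}(x)|\le C(|x|+N),\qquad C^{-1}\le J_t\le C,\\
\sup_t|\Delta_t|\le C\Lambda\delta^{1/4},\qquad\|\Delta\|_{L^2(0,T)}\le C\Lambda\sqrt\delta .
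\end{gathered}\tag{5.1}
$$
Since $\rho_0$ is bounded, Jensen's inequality and a change of variables give
$$
\|\mathcal T_tF\|_{p,k}^p\le C\langle\Lambda^{kp}|F|^p\rangle\qquad(p<\infty).\tag{5.2}
$$
By (5.1), $\mathcal T_t$ maps tempered families to locally uniformly bounded ones. If $\rho_0$ decays faster than every power, the images are bounded in each $\|\cdot\|_{\infty,k}$.

For $z\in\mathbb Z^m$ let $Q_z=z+[0,1]^m$. On this cube, $\Lambda$ is comparable with $|z|+N$. Finally, put $\hat d=d$ for finite $d$, and $\hat d=1$ for $d=\infty$.

### 5.1 Proof of Lemma 2.3

The noise part of $I_t^d$ is $M_t^d=B(\Pi_d(1_{[0,t]}H))$. For fixed $W$ it is a centred Gaussian field in $(t,y)$.

**Step 1: proof of (a).** The drift parts of $I_t^d$ and $I_t$ differ by at most $C\Lambda\sqrt\delta$.

The function $1_{[0,t]}H$ is within $L^2$ distance $C\Lambda\sqrt\delta$ of the step function $1_{[0,\lfloor t\rfloor]}H_{\lfloor\cdot\rfloor}$. Thus $M_t-M_t^d$ has standard deviation at most $C\Lambda\sqrt\delta$. On $[0,T]\times Q_z$, its increments have standard deviation at most $C\Lambda(|t-t'|^{1/2}+|y-y'|)$. Lemma A.1 gives, for $u\ge C$,
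$$
\mathbb P\Big(\sup_{[0,T]\times Q_z}|M-M^d|>u(1+|z|)(|z|+N)\varepsilon_d\Big)\le d^{-cu^2(1+|z|)^2}.
$$
Summing over $d$ and $z$ yields a variable $\Gamma\ge1$ such that
$$
\sup_{t\le T}|I_t^d-I_t|\le\Gamma\Lambda^2\varepsilon_d\ \text{ for all }d,y,\qquad \mathbb E\Gamma^p\le C_p\ \text{ uniformly in }W.\tag{5.3}
$$
Fubini's theorem proves (a).

**Step 2: a bound polynomial in $d$.** We claim that, for some deterministic $k$, almost surely
$$
K(W):=\sup_{d,t,y}\big(\hat d(1+|y|)\big)^{-k}\exp(\lambda|M_t^d|-\alpha A_t)
$$
belongs to every $L^p(\mathbb Q)$. Here $t$ ranges over the grid for finite $d$, and over $[0,T]$ for $d=\infty$.

Fix $p\ge1$. Let $W^\ell$ be the polygonal interpolation of $W$ with $\ell$ steps, and put $D=1+\sup|W-W^\ell|$. Any prescribed exponential moment of $D^2$ is finite once $\ell$ is large, since $W-W^\ell$ consists of $\ell$ bridges of duration $T/\ell$.

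Round the node values of $W^\ell$ down to obtain $v\in\mathbb Z^{m\ell}$. Let $H^{z,v}$ be the path $H$ computed from the initial point $z$ and the polygon with nodes $v$. These paths form a countable deterministic family. For $y\in Q_z$,
$$
\sup_t|H_t-H_t^{z,v}|\le CD,\qquad A_t\ge\tfrac12\int_0^t|H^{z,v}_u|^2du-CD^2,\tag{5.4}
$$
with $C$ independent of $\ell$.

The exponential martingale inequality states that
$$
\mathbb P\Big(\sup_t\Big[\lambda\Big|\int_0^t\phi\cdot dB\Big|-\frac\alpha2\int_0^t|\phi|^2\Big]>u\Big)\le2e^{-\alpha u/\lambda^2}.
$$
Apply it to $\phi=\Pi_dH^{z,v}$, noting that $\int_0^t|\phi|^2\le\int_0^t|H^{z,v}|^2$ at grid times. By Borel-Cantelli, almost surely, for all $d,z,v$ and all admissible $t$,
$$
\begin{aligned}
&\exp\Big(\lambda|B(\Pi_d(1_{[0,t]}H^{z,v}))|-\frac\alpha2\int_0^t|H^{z,v}|^2\Big)\\
&\qquad\le C_\ell(B)\Big(\hat d^2(1+|z|)^{m+1}(1+|v|)^{m\ell+1}\Big)^{\lambda^2/\alpha}.
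\end{aligned}\tag{5.5}
$$

Next let $Y_{d,z}=\sup_{t,\,y\in Q_z}|B(\Pi_d(1_{[0,t]}(H-H^{z,v})))|$. Lemma A.1 and (5.4) give $\mathbb Ee^{p\lambda Y_{d,z}}\le C e^{Cp^2\lambda^2D^2}$. For large $\ell$, it follows that
$$
K_1^p:=\sum_{d,z}\hat d^{-2}(1+|z|)^{-m-1}e^{p\lambda Y_{d,z}}
$$
is $\mathbb P\otimes\mathbb Q$-integrable. Combining this with (5.4) and (5.5) gives
$$
K\le C_\ell(B)\,K_1e^{CD^2}(1+|v|)^{(m\ell+1)\lambda^2/\alpha},\qquad k=(m+1)(1+\lambda^2/\alpha).
$$
The exponent $k$ depends on neither $p$ nor $\ell$. Since $|v|\le C_\ell N$, taking $\ell$ large shows that $\mathbb E^{\mathbb Q}K^{p/2}<\infty$ almost surely. This proves the claim.

**Step 3: proof of (b).** For finite $d$, Young's inequality applied to the drift and to the last incomplete interval gives
$$
\lambda|I_t^d|-3\alpha A_t\le\lambda|M_{\lfloor t\rfloor}^d|-\alpha A_{\lfloor t\rfloor}+C\Big(1+\max_j\delta^{-1}|B_{(j+1)\delta}-B_{j\delta}|^2\Big).
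$$
By Lévy's modulus of continuity, the last term is at most $C\log d+C(B)$. For $d=\infty$ only the drift needs to be absorbed. Since $\alpha$ is arbitrary, $\hat d^{-k'}\exp(\lambda|I_t^d|-\alpha A_t)$ is tempered for some $k'$.

It remains to remove the power of $d$. Where $\Gamma\Lambda^2\varepsilon_d\le1$, the exponential is at most $e^\lambda$ times its value for $d=\infty$, by (5.3). Elsewhere $d\le C(\Gamma\Lambda^2)^3$, which is a tempered bound. Taking rational $\lambda,\alpha$ gives a common null set. ∎

### 5.2 Proof of Lemma 2.4

**Step 1: the fixed point.** Write $\|u\|_t=\|u\|_{L^2(0,t)}$. Lemma 2.3(b) and (5.1) imply that $I_t^d$ is tempered. The inequalities of Young and Jensen give
$$
w_t^d[u]\le e^{s^2\|u\|_t^2/r}\,e^{\kappa|I_t^d|-rA_t/4},\qquad\log\langle w_t^d[u]\rangle\ge-C(1+\|u\|_t).\tag{5.6}
$$
Consequently $w_t^d[u]$ and $\hat w_t^d[u]$ are tempered over all $d,t$ and $\|u\|_t\le R$. Using $|e^a-e^b|\le(e^a+e^b)|a-b|$, we find a tempered function $F_R$ such that, on this ball,
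$$
|\hat w_t^d[u]-\hat w_t^d[u']|\le F_R\|u-u'\|_t,\qquad|\Psi_t^d[u]-\Psi_t^d[u']|\le C_R\|u-u'\|_t.\tag{5.7}
$$
Let $P_R$ be the projection onto the ball of radius $R$ in $L^2(0,T)$. By (5.7), Picard iteration converges uniformly to the unique solution of
$$
u_t=\Psi_t^d[P_R(1_{[0,t]}u)],\qquad t\le T.\tag{5.8}
$$
The iterates are continuous by dominated convergence, and adapted if $d=\infty$. Equations (5.8) and (2.1) agree until $\|u\|_t$ reaches $R$. Letting $R\to\infty$ gives the maximal solution and the stated alternative.

The density is continuous in $(t,x)$ by dominated convergence. By (5.2) it is locally bounded in time for every $\|\cdot\|_{p,k+1}$. Its tails are therefore uniformly small in $\|\cdot\|_{p,k}$, which gives continuity in that norm.

**Step 2: the equations.** Let $d=\infty$, put $w_t=w_t[\bar h]$, and stop when $\|\bar h\|_t$ reaches $R$. Apply Itô's formula to $\varphi(\xi_t)w_t$, with $\varphi\in C_c^\infty$ or $\varphi=1$, and take the average $\langle\cdot\rangle$.

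With $B$ fixed, the $dW$ integral has a tempered integrand, so its average vanishes. The stochastic Fubini theorem [Pro05, Theorem IV.65] permits averaging inside a $dB$ integral with predictable integrand $F$ if $\int\langle|F_t|^2\rangle dt<\infty$ almost surely. Temperedness gives this too. Thus $\mu_t=\mathcal T_tw_t$ satisfies, against these test functions,
$$
d\mu_t=\mathcal L^*\mu_t\,dt+\Big(\tfrac{\kappa^2-r}2|h|^2+s\,h\cdot\bar h_t\Big)\mu_t\,dt+\kappa\mu_th\cdot dZ_t .
$$
Itô's formula for $\mu_t/\langle w_t\rangle$ gives (KS). It also gives
$$
d\log\langle w_t\rangle=\kappa\bar h_t\cdot dZ_t+\Big[\big(s-\tfrac r2\big)|\bar h_t|^2+\tfrac{\kappa^2-r}2\,\mathbb E_{\rho_t}|h-\bar h_t|^2\Big]dt.\tag{5.9}
$$
For finite $d$ there is no $dB$ integral, and the same calculation gives (CK).

**Step 3: uniqueness for finite $d$.** Let $\rho'$ be a solution in the stated class on a compact time interval. Its mean $\rho'_t(h)$ is continuous, so the associated fitness $V$ in (1.1) is bounded above. The measures $\mu_t=\rho'_t\exp\int_0^t\rho'_u(V_u)du$ solve $\partial_t\mu=\mathcal L^*\mu+V\mu$.

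Choose bounded approximations $V^k\to V$ pointwise, with bounded spatial derivatives of all orders, such that $V^k\le C$ and $|V^k|\le C(1+|x|^2)$. Let $g^\ell\to g$ uniformly be mollifications. For $\varphi\in C_c^\infty$, let $v$ be the Feynman-Kac solution of the backward equation with drift $g^\ell$, potential $V^k$ and $v_t=\varphi$.

The first two spatial derivatives of $v$ are bounded. Moreover $|v|\le C$ and $|\nabla v|\le C_k$, independently of $\ell$. A cutoff makes $v$ an admissible test function, and
$$
\mu_t(\varphi)-\rho_0(v_0)=\int_0^t\mu_u\big((g-g^\ell)\cdot\nabla v_u+(V_u-V_u^k)v_u\big)du .
$$
Let $\ell\to\infty$ and then $k\to\infty$. We obtain $\mu_t(\varphi)=\langle\varphi(\xi_t)\exp\int_0^tV_u(\xi_u)du\rangle$. Hence $\rho'$ satisfies (2.1). ∎

### 5.3 Proof of Theorem 3.2

**Step 1: the leading term of $I-I^d$.** Put $\mathcal R_t^d=I_t-I_t^d-H_t\cdot\beta_t^d$. By Lemmas 2.3 and A.2, $\mathcal R_t^d/\varepsilon_d$ is tempered. We claim that, almost surely,
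$$
\sup_{t\le T}\langle|\mathcal R_t^d|^p\rangle^{1/p}=o(\varepsilon_d)\qquad\text{for all }p<\infty.\tag{5.10}
$$
By interpolation it suffices to take $p=2$. Since $\beta^d$ vanishes on the grid,
$$
\mathcal R_t^d=U_t-\Delta_t\cdot\beta_t^d+O(\Lambda\sqrt\delta),\qquad U_t=B\big((\mathrm{Id}-\Pi_d)(1_{[0,t]}\Delta)\big).
$$
In view of (5.1), only $X_d=\sup_t\langle U_t^2\rangle^{1/2}$ needs to be estimated.

For fixed $(y,W)$, the process $U_t$ differs from $\int_0^t\Delta\cdot dB-\int_0^{\lfloor t\rfloor}\Pi_d\Delta\cdot dB$ by at most $C\Lambda\delta^{1/4}\max_j|B_{(j+1)\delta}-B_{j\delta}|$. Doob's inequality therefore gives $\mathbb EX_d^2\le C\delta$.

Also, $X_d$ is the supremum of the Gaussian variables $\langle FU_t\rangle$ over $t$ and $\langle F^2\rangle\le1$. Their variances are at most
$$
\sigma_d^2=\sup_{\|\phi\|_{L^2}\le1}\Big\langle\Big(\int_0^T\Delta_t\cdot\phi_t\,dt\Big)^2\Big\rangle .
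$$
We show that $\sigma_d^2=o(\delta)$. Let $G_t=Dh(\xi_{\lfloor t\rfloor})\Sigma^{1/2}(W_t-W_{\lfloor t\rfloor})$, with $Dh=0$ where $h$ is not differentiable. The integrals of $G\cdot\phi$ over the grid intervals are martingale differences. Hence $\langle(\int G\cdot\phi)^2\rangle\le C\delta^2\|\phi\|^2_{L^2}$. Furthermore,
$$
\langle|\Delta_t-G_t|^2\rangle\le C\delta^2+2\delta\langle\omega_\delta(\xi_{\lfloor t\rfloor})\rangle,
$$
where
$$
\omega_\delta(x)=\sup_{0<v\le\delta}v^{-1}\mathbb E^{\mathbb Q}\big|h(x+\Sigma^{1/2}W_v)-h(x)-Dh(x)\Sigma^{1/2}W_v\big|^2 .
$$
The functions $\omega_\delta$ are uniformly bounded, and tend to zero almost everywhere by Rademacher's theorem. Under $\langle\cdot\rangle$, the laws of $\xi_t$ are tight and have densities $\mathcal T_t1\le C$. Thus $\sup_t\langle\omega_\delta(\xi_t)\rangle\to0$, and $\sigma_d^2=o(\delta)$.

Lemma A.1 and Borel-Cantelli now give $X_d\le C\sqrt\delta+2\sigma_d\sqrt{\log d}$ for all large $d$. This proves (5.10).

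**Step 2: expansion with the interaction frozen.** Fix $S<\tau$ and write $\hat w_t=\hat w_t[\bar h]$. Use the inequality $|e^b-e^a-e^a(b-a)|\le(e^a+e^b)(b-a)^2$, Lemma 2.3, and the lower bound in (5.6). Uniformly for $t\le S$, they give
$$
\hat w_t-\hat w_t^d[\bar h]=\kappa\hat w_t\Big(I_t-I_t^d-\langle\hat w_t(I_t-I_t^d)\rangle\Big)+\varepsilon_d^2F_t^d,
$$
where $F_t^d$ is tempered. By (5.10),
$$
\hat w_t-\hat w_t^d[\bar h]=\kappa\beta_t^d\cdot(H_t-\bar h_t)\hat w_t+E_t^d.\tag{5.11}
$$
Here $E_t^d/\varepsilon_d$ is tempered, and $\sup_{t\le S}\langle|E_t^d|^p\rangle^{1/p}=o(\varepsilon_d)$ for every $p$.

**Step 3: the interaction is of lower order.** Let $u^d$ solve (5.8) with $R=\|\bar h\|_S+1$. By (5.7) and (5.11),
$$
|u_t^d-\bar h_t|\le C\|u^d-\bar h\|_t+C|\beta_t^d|+o(\varepsilon_d),\qquad t\le S .
$$
Lemma A.2(a) gives $\|\beta^d\|_T=O(\sqrt\delta)=o(\varepsilon_d)$. Squaring, integrating and applying Gronwall's inequality, we get $\|u^d-\bar h\|_S=o(\varepsilon_d)$. For large $d$ the truncation is therefore inactive, so $\tau_d>S$ and $u^d=\bar h^d$ on $[0,S]$.

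By (5.7), the expansion (5.11) and its remainder bounds stay valid with $\hat w_t^d[\bar h^d]$ on the left. Apply $\mathcal T_t$. Inequality (5.2) gives (3.1), and Lemma A.2(b) then gives (3.2). Part (b) follows because the whole difference of weights, divided by $\varepsilon_d$, is tempered. ∎

### 5.4 Proof of Theorem 3.3(a) and (b)

(a) Either hypothesis gives $\sup_t\langle e^{2c|H_t|^2}\rangle<\infty$ for some $c>0$. By Jensen's inequality, Cauchy-Schwarz and (5.6),
$$
e^{c|\bar h_t^d|^2}\le\big\langle\hat w_t^d[\bar h^d]\,e^{c|H_t|^2}\big\rangle\le\exp\big(C(1+\|\bar h^d\|_t^2)\big).
$$
Gronwall's inequality bounds $\bar h^d$, so $\tau_d=\infty$.

(b) If $s=0$, then $\Psi$ does not depend on its argument and the claim is immediate. Otherwise the bracket in (5.9) is non-positive. Combining (5.9) with the lower bound in (5.6) gives
$$
\kappa\int_0^t\bar h_u\cdot dB_u\ge-C(B)(1+\|\bar h\|_t),\qquad t<\tau .
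$$
The stochastic integral is a Brownian motion evaluated at time $\|\bar h\|_t^2$. On $\{\tau\le T\}$ this time increases continuously to infinity. The inequality then contradicts the law of the iterated logarithm, so this event is null. ∎

### 5.5 Proof of Theorem 3.3(c)

We place subpopulations at increasingly distant levels. During stage $k$, the interaction with level $k$ raises the weight of all higher levels, and level $k$ is then displaced. When $2s\le r$, level $k$ first needs a head start, which the observation noise supplies because $\kappa^2>r$. The stage lengths are summable.

The solution is a measurable function of $Z$, and by the Cameron-Martin theorem all choices of $x^*$ give equivalent laws for $Z$. Our model will have $h(0)=0$, so we may take $x^*=0$ and $Z=B$.

**Step 1: constants.** For $b\ge0$ and a standard normal variable $\zeta$, define
$$
\gamma_0=\mathbb E\log\cosh\big((\kappa\sqrt b|\zeta|-2|s|b)^+\big)-\tfrac{rb}2,\qquad\gamma_1=\mathbb E\log\cosh(\kappa\sqrt b|\zeta|+2|s|b).
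$$
If $2s>r$, take $b=0$. Otherwise $\kappa^2>r$. Since $\gamma_0=(\kappa^2-r)b/2+o(b)$, we can then fix $b>0$ with $\gamma_0>0$.

For $\theta\in(-1,1)$ with $\theta s>0$, and for $\pi\in[0,1]$, put
$$
\alpha(\pi)=\theta^2\big(s-\tfrac r2\big)+\theta s(1-\theta)\pi,\qquad\nu(\pi)=(1-\theta)\Big(\tfrac{r(1+\theta)}2-s\big(\theta+(1-\theta)\pi\big)\Big).
$$
We choose $\theta$ and bounds $0<\nu_0\le\nu\le\nu_1$ so that, with $K=(\gamma_1+1)/\nu_0$ and $v_0=\gamma_0/(2\nu_1)$, the function
$$
G(v)=\theta^2\big(s-\tfrac r2\big)v+\theta s(1-\theta)\min(v,v_0)
$$
satisfies $G(K)>0$. There are two cases.

- If $2s\ge r$, take $\theta=s/r$. Then $\nu\ge(1-\theta)\kappa/2$. Both terms of $G(K)$ are non-negative, and at least one is positive.
- If $2s<r$, then $\nu(\pi)\to r/2-s\pi>0$ uniformly as $\theta\to0$. Fix $\nu_0,\nu_1$ valid for all small $\theta$. Then $G(K)=\theta sv_0+O(\theta^2)$, which is positive for small $\theta$ of the same sign as $s$.

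Since $G$ is concave and $G(0)=0$, we have $G\ge0$ on $[0,K]$. Put $c_0=\frac12\min(1,G(K))$ and $\eta=c_0/4$.

**Step 2: the model.** Let $k_0$ be a large integer. All indices $j,k$ below are at least $k_0$, and constants do not depend on $k_0$. The symbol $o(1)$ denotes a quantity bounded, uniformly in all indices and times, by a deterministic number tending to zero as $k_0\to\infty$. We write $o(j)=j\,o(1)$.

Set $a_{k_0}=0$, $a_{k+1}=a_k+e^{-k}$ and $T_*=\lim a_k$, so that $T_*<\min(1,T)$. Divide stage $k$, the interval $[a_k,a_{k+1}]$, into $k+1$ equal parts. On these parts place, in order, rescalings $\psi_{k,1},\dots,\psi_{k,k},\psi_k$ of a fixed smooth non-negative bump, with
$$
\int\psi_{k,i}^2\,dt=b,\qquad\int\psi_k^2\,dt=Kk .
$$
Their $L^1$ norms sum to at most $Cke^{-k/2}$.

A *lineage of level $j$* is a pair $\iota=(j,\sigma)$ with $\sigma\in\{-1,1\}^j$. Assign to it the function
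$$
h_\iota=\theta\sum_{k<j}\psi_k+\sum_{i=1}^j\sigma_i\psi_{j,i}+\psi_j .
$$
For large $k_0$ we have $\|h_\iota\|_{L^1}\le1$ and $|h_\iota|+|h_\iota'|\le e^{2j}$. Give the lineages of level $j$ the distinct positions $x_\iota=100^j+i\,50^j$, where $0\le i<2^j$.

Choose $\chi\in C_c^\infty((-\frac12,\frac12))$ with $\chi(0)=1$, and a smooth probability density $\varphi$ supported in the unit disc. Define
$$
g(x)=(0,x_1),\qquad h(x)=\sum_\iota\chi\Big(\frac{x_1-x_\iota}{50^j}\Big)h_\iota\Big(\frac{x_2}{x_\iota}\Big),
$$
$$
\rho_0(x)\propto\sum_\iota2^{-j}e^{-\eta j^2}\varphi(x-(x_\iota,0)).
$$
The terms of $h$ have disjoint, locally finite supports. Since $e^2<50$, the function $h$ is smooth with $L_h\le1$ for large $k_0$. The density $\rho_0$ decays faster than every power.

Let $\langle\cdot\rangle_\iota$ denote the average with initial density $\varphi(\cdot-(x_\iota,0))$, and put $D=1+\sup_{t\le T_*}|W_t|$. Along lineage $\iota$ we have $|\xi_t-(x_\iota,tx_\iota)|\le CD$. Therefore $e_t:=H_t-h_\iota(t)$ satisfies $|e_t|\le CD$.

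**Step 3: a good event.** Let $Y_\iota=\sup_{t\le T_*}|\int_0^te\,dB|$ and $\lambda=T_*^{-1/4}$. By the reflection principle,
$$
\mathbb E\langle e^{\lambda Y_\iota}\rangle_\iota\le4\langle e^{C\lambda^2T_*D^2}\rangle_\iota\le C.
$$
With probability $1-o(1)$, the following statements hold for all indices:

1. $\langle e^{\lambda Y_\iota}\rangle_\iota\le4^j$.
2. $\sup_t|\int_0^t\psi_k\,dB|\le k^{2/3}$.
3. Each of the two sums $\sum_{i\le k}\log\cosh((\kappa|B(\psi_{k,i})|\pm2|s|b)^+)$ is within $k^{2/3}$ of its mean.

Indeed, statement 1 fails at level $j$ with probability at most $C2^{-j}$. By eighth moment bounds, statements 2 and 3 fail at stage $k$ with probability at most $Ck^{-4/3}$. We work on this event from now on.

**Step 4: reduction to weights of lineages.** Write $w_t=w_t[\bar h]$. Consider times $t<\tau\wedge T_*$ at which $\int_0^t|\bar h|\le1$, and define
$$
F_\iota(t)=\kappa\int_0^th_\iota\,dB+\int_0^t\big(s\bar h\,h_\iota-\tfrac r2h_\iota^2\big)du .
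$$
Expanding $H=h_\iota+e$ gives $|\log w_t-F_\iota(t)|\le\kappa Y_\iota+CD+CT_*D^2$. By statement 1 and Hölder's inequality,
$$
\big\langle\exp(\kappa Y_\iota+(C+1)D+CT_*D^2)\big\rangle_\iota\le C4^{\kappa j/\lambda}=e^{o(j)} .
$$
Together with Jensen's inequality, this gives
$$
\langle w_t\rangle_\iota=e^{F_\iota(t)+o(j)},\qquad\frac{\langle Dw_t\rangle_\iota}{\langle w_t\rangle_\iota}\le\log\frac{\langle e^Dw_t\rangle_\iota}{\langle w_t\rangle_\iota}\le j .
$$

Let $\pi_\iota(t)$ and $\pi_j(t)$ be the fractions of $\langle w_t\rangle$ carried by lineage $\iota$ and by level $j$. With $F_j=\log(2^{-j}\sum_\sigma e^{F_{(j,\sigma)}})$, we have
$$
\pi_j(t)\propto\exp\big(F_j(t)-\eta j^2+o(j)\big).\tag{5.12}
$$
During stage $k$, the exponents $F_j$ with $j<k$ are constant. Those with $j>k$ have a common value $U(t)$, and $F_k(a_k)=U(a_k)$. In particular $\pi_j\le e^{-\eta j/2}\pi_{k+1}$ for $j\ge k+2$, so $\sum_jj\pi_j\le k+2$. Thus, during stage $k$,
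$$
\langle D\hat w_t\rangle\le k+2,\qquad\bar h_t=\sum_\iota\pi_\iota(t)h_\iota(t)+O(k).\tag{5.13}
$$
It follows that $\bar h$ is bounded on each stage, and that $\int_0^t|\bar h|\le C\sum_{k\ge k_0}ke^{-k/2}<\frac12$. By continuity and Lemma 2.4, $\tau\ge T_*$, and (5.12) and (5.13) hold on all of $[0,T_*)$.

**Step 5: induction over the stages.** We prove
$$
F_j(a_k)-\eta j^2\le U(a_k)-\eta k^2-c_0k\qquad(k_0\le j<k).\tag{5.14}
$$
This is vacuous for $k=k_0$. Assume it holds for $k$. Write $\pi_{<k}=\sum_{j<k}\pi_j$. Comparing each lower level with level $k+1$ in (5.12) gives, during stage $k$,
$$
\pi_{<k}(t)\le k\exp\big(U(a_k)-U(t)-c_0k/2+o(k)\big).\tag{5.15}
$$

On the first $k$ parts of the stage, $U$ is constant, so $\pi_{<k}<1/(2k)$. At the end of these parts,
$$
F_k-U=\sum_{i\le k}\log\cosh\Big(\kappa B(\psi_{k,i})+s\int\bar h\,\psi_{k,i}\,dt\Big)-\frac{krb}2 .
$$
By (5.13), $|\int\bar h\,\psi_{k,i}\,dt|\le2b$. Statement 3 therefore gives
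$$
\gamma_0k-o(k)\le F_k-U\le\gamma_1k+o(k).\tag{5.16}
$$

On the last part, use the clock $v=k^{-1}\int_0^t\psi_k^2\,du\in[0,K]$. By (5.13),
$$
\bar h_t=\big(\theta+(1-\theta)\pi_k-\theta\pi_{<k}\big)\psi_k+O(k).
$$
Insert this in the definition of $F_\iota$ and use statement 2. As long as $\pi_{<k}\le1/k$, the increments from the start of this part are
$$
k\int_0^v\alpha(\pi_k)\,dv'+o(k)\quad\text{for }U,\qquad-k\int_0^v\nu(\pi_k)\,dv'+o(k)\quad\text{for }F_k-U.\tag{5.17}
$$
If $v_0>0$, then (5.16) and (5.17) give $F_k\ge U$ for $v\le v_0$. On that range $\pi_k=1-o(1)$, by (5.12). Whether or not $v_0>0$, we conclude that
$$
U(t)-U(a_k)\ge kG(v)-o(k)\ge-o(k).
$$
Now (5.15) improves the assumed bound to $\pi_{<k}<1/(2k)$. By continuity, that bound persists throughout the stage.

At $v=K$ we obtain
$$
U(a_{k+1})-U(a_k)\ge2c_0k-o(k),\qquad F_k(a_{k+1})-U(a_{k+1})\le-2c_0k+o(k).
$$
Since $\eta(2k+1)=c_0k/2+o(k)$, these inequalities imply (5.14) for $k+1$.

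**Step 6: escape.** On levels $j\ge k$, the first coordinate of $\xi_t$ is at least $100^k-CD$. During stage $k$, (5.13) and Markov's inequality therefore give
$$
\int_{|x|\le100^k/2}\rho_t\,dx\le\frac1k+Ck\,100^{-k}.
$$
The mass leaves every compact set as $t\uparrow T_*$. Continuity in $L^1$ excludes $\tau>T_*$, so $\tau=T_*$. ∎

### 5.6 Proof of Theorem 4.1

Equations (4.1) follow as in Step 2 of Section 5.2. No moments of $\rho_0$ are needed, because $\xi_t(y)\in\operatorname{supp}\varphi$ forces $|y|\le CN$. Part (a) holds because $(w_t^d[0]-w_t[0])/\varepsilon_d$ is tempered, by Lemma 2.3.

**Step 1: an estimate on cubes.** Fix $r'>p\kappa^2$ and put $\tilde w_t^d=\exp(\kappa I_t^d-r'A_t/2)$. We claim that, for fixed $W$,
$$
\mathbb E\sup_{[0,T]\times Q_z}|\tilde w^d-\tilde w|^p\le C(|z|+N)^{8p}\varepsilon_d^p.\tag{5.18}
$$
Choose $p<p_1<p_2$ and $r''<r'$ with $p_2\kappa^2<r''$. For $y\in Q_z$, (5.1) and Young's inequality give
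$$
\log\tilde w_t^d(y)\le X_t^d+C+\kappa\sup_{u\le T,\ y'\in Q_z}|M_u^d(y')-M_u^d(z)|,
$$
where $X_t^d=\kappa M_t^d(z)-r''A_t(z)/2$. By Lemma A.1, the supremum has all exponential moments, uniformly in $d,z,W$.

For $d=\infty$, the exponential martingale inequality gives $\mathbb P(\sup_tX_t>u)\le e^{-r''u/\kappa^2}$. For finite $d$ and $t\in[j\delta,(j+1)\delta]$,
$$
X_t^d\le X_{j\delta}^d+\frac{\kappa^2}{2r''\delta}|B_{(j+1)\delta}-B_{j\delta}|^2 .
$$
The two summands are independent, and each has a uniformly bounded exponential moment of order $p_2$. Summing over $j$ and applying Hölder's inequality gives $\mathbb E\sup_{[0,T]\times Q_z}(\tilde w^d)^{p_1}\le C\hat d$.

Let $\Theta=C\Gamma(|z|+N)^2\varepsilon_d$, which bounds $|I^d-I|$ on the cube by (5.3). Treating $\Theta\le1$ and $\Theta>1$ separately, we get
$$
|\tilde w^d-\tilde w|\le C\tilde w\,\Theta+\tilde w^d\Theta^4 .
$$
Hölder's inequality and the bound $d\,\varepsilon_d^{3p}\le C$ prove (5.18).

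**Step 2: parts (b) and (c).** For (c), take $r'=r$ and combine (5.18) with (5.2).

For (b), take $r'$ slightly larger than $\max(r,p\kappa^2)$. Let $y=\xi_t^{-1}(x)$ with $|x|\le R$. Then $y$ lies in one of at most $CN^m$ cubes, all with $|z|\le CN$. Gronwall's inequality, applied backwards from time $t$, gives
$$
A_t(y)\le A_*:=T\big(C+2L_h\|\Sigma\|^{1/2}e^{L_gT}W^*\big)^2,\qquad W^*=\sup_{u\le T}|W_u| .
$$
We have $w^d[0]=\tilde w^de^{(r'-r)A/2}$. By Jensen's inequality and (5.18), the expectation in (b) is therefore at most
$$
C\varepsilon_d^p\,\mathbb E^{\mathbb Q}\big[N^{m+8p}e^{p(r'-r)A_*/2}\big].
$$
Recall that $\mathbb E^{\mathbb Q}e^{a(W^*)^2}<\infty$ for $a<1/(2T)$. Under (4.2), the last expectation is thus finite if $r'$ is close enough to $\max(r,p\kappa^2)$.

**Step 3: part (d).** Under the probability measure proportional to $\rho_0(x-W_T)\mathbb Q(dW)$, the path $H_t=x-W_T+W_t$ is a Brownian bridge plus an independent Gaussian affine function. Its covariance operator on $L^2(0,T)$ dominates that of the bridge. It therefore has an orthonormal eigenbasis $(e_i)$ with eigenvalues $\lambda_i>0$, and $\lambda_1\ge T^2/\pi^2$. Gaussian integration in this basis gives
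$$
\log q_T(x)=\sum_ia_iB(e_i)^2+B(\ell)+\mathrm{const},\qquad a_i=\frac{\kappa^2\lambda_i}{2(1+r\lambda_i)},
$$
for a deterministic $\ell\in L^2(0,T)$. The hypothesis implies $pa_1>1/2$.

Choose a unit vector $\phi$ orthogonal to $e_1$ and to the range of $\Pi_d$, and put $\zeta=B(\phi)$. We can write $\log q_T(x)=a\zeta^2+b\zeta+X$, where $a>0$ is deterministic and $\zeta$ is independent of $(b,X,\mu_T^d(x))$.

The variable $X$ is a quadratic polynomial in $B(e_1)$ with leading coefficient $a_1$, plus a variable independent of $B(e_1)$. Hence $\mathbb Ee^{pX}=\infty$.

If $b\ge0$, the values of $e^{a\zeta^2+b\zeta}$ for $\zeta\in[0,1]$ and for $\zeta\in[2,3]$ are separated by at least $e^{4a}-e^a$. For $b<0$, the same holds on the reflected intervals. Any given number is therefore at distance at least $(e^{4a}-e^a)/2$ from all the values on one of the two intervals. Conditioning on $(b,X,\mu^d_T(x))$, we obtain
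$$
\mathbb E|q_T(x)-\mu_T^d(x)|^p\ge c\,\mathbb Ee^{pX}=\infty .\qquad∎
$$

## 6 Conclusion

The non-local Crow-Kimura equation converges to (KS) for all $r>0$ and $s<r$, for as long as the limit exists. The leading error is the Brownian interpolation error multiplied by the noise coefficient of (KS). The smallness condition of [PW24a] is replaced by two sharp criteria: (3.3) for global existence, and $p(r-s)^2\le r$ for pointwise mean convergence of the linear equation on every time interval.

We have not addressed uniqueness for (KS) outside the Feynman-Kac class, rates in mean for the normalised densities, or the borderline case $p\kappa^2=r$ of Theorem 4.1(c).

## A Technical lemmata

The first lemma combines the Borell-TIS inequality with Dudley's entropy bound [AT07, Theorems 2.1.1 and 1.3.3].

**Lemma A.1 (Gaussian suprema).** *Let $G$ be a separable, almost surely bounded, centred Gaussian process with variances at most $\sigma^2$. Then*
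$$
\mathbb P\big(\sup|G|>\mathbb E\sup|G|+\sigma u\big)\le e^{-u^2/2},\qquad u>0 .
$$
*Suppose a separable centred Gaussian process on a Euclidean box has variances at most $\sigma^2$ and satisfies $\|G_a-G_b\|_{L^2}\le\sigma L|a-b|^{1/2}$, with $L\ge2$. Then $\mathbb E\sup|G|\le C\sigma\sqrt{\log L}$, where $C$ depends only on the dimension and side lengths of the box.*

The second lemma collects facts of a classical type, which we prove for completeness.

**Lemma A.2 (Brownian interpolation).**

*(a) The variables $\sup_d\delta^{-1}\int_0^T|W_t-W_{\lfloor t\rfloor}|^2dt$ and $\sup_d\delta^{-1}\int_0^T|\beta_t^d|^2dt$ have all moments.*

*(b) Almost surely, for every $S\in(0,T]$ and every continuous $\Phi:[0,S]\times\mathbb R^n\to[0,\infty)$ that is positively homogeneous of degree one in its second argument,*
$$
\lim_{d\to\infty}\varepsilon_d^{-1}\sup_{t\le S}\Phi(t,\beta_t^d)=\max_{t\le S,\ |e|=1}\Phi(t,e).
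$$

*Proof.* (a) By scaling, each quantity under a supremum is an average of $d$ independent copies of a fixed variable with all moments. Its centred $p$th absolute moment is $O(d^{-p/2})$, which is summable for $p>2$.

(b) For $a\le t\le b$, the difference between $B_t$ and the chord of $B$ over $[a,b]$ has independent Gaussian coordinates of variance at most $(b-a)/4$. Fix $\gamma>0$ and a large integer $L$. The lattice of mesh $T2^{-j}/L$ contains $O_L(2^j)$ triples $(a,t,b)$ with $0<b-a\le2T2^{-j}$. By Borel-Cantelli, for all large $j$, every corresponding difference has norm at most
$$
(1+\gamma)\sqrt{(b-a)\log(2^j)/2}.
$$
For $2^j\le d<2^{j+1}$, round $t$ and the endpoints of its grid interval to this lattice. The interval length changes by a factor $1+O(1/L)$. By Lévy's modulus, the difference from the chord changes by $O(L^{-1/2})\varepsilon_d$ for large $d$. Letting $L\to\infty$ and $\gamma\to0$ gives $\limsup_d\sup_t|\beta_t^d|/\varepsilon_d\le1$, which proves the upper bound.

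At the midpoints of the grid intervals, the vectors $\beta^d/\varepsilon_d$ are independent with law $\mathcal N(0,I/(2\log d))$. Fix a time interval, and an open ball whose closure lies in the open unit ball. Each vector falls in this ball with probability at least $cd^{-a}$, for some $a<1$. The probability that none of the midpoints in the time interval yields such a vector is at most $\exp(-cd^{1-a})$ for large $d$, which is summable. Apply Borel-Cantelli to all intervals and balls with rational data. Continuity of $\Phi$ then gives the lower bound. ∎

## References

[AC14] M. Alfaro and R. Carles. Explicit solutions for replicator-mutator equations: extinction vs. acceleration. arXiv:1405.2768.

[AC17] M. Alfaro and R. Carles. Replicator-mutator equations with quadratic fitness. arXiv:1611.06119.

[AT07] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[BL20] L. Bo and H. Liao. Probabilistic analysis of replicator-mutator equations. arXiv:2003.05143.

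[CHR06] R. Cressman, J. Hofbauer and F. Riedel. Stability of the replicator equation for a single species with a multi-dimensional continuous trait space. *J. Theoret. Biol.* 239 (2006).

[CKO21] D. Crisan, T. G. Kurtz and S. Ortiz-Latorre. Particle representation for the solution of the filtering problem. Application to the error expansion of filtering discretizations. arXiv:2104.04773.

[GS13] I. Gyöngy and P. R. Stinga. Rate of convergence of Wong-Zakai approximations for stochastic partial differential equations. arXiv:1209.2989.

[HKX02] Y. Hu, G. Kallianpur and J. Xiong. An approximation for the Zakai equation. *Appl. Math. Optim.* 45 (2002).

[Kun90] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[MG02] T. Müller-Gronbach. The optimal uniform approximation of systems of stochastic differential equations. *Ann. Appl. Probab.* 12 (2002).

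[Pic84] J. Picard. Approximation of nonlinear filtering problems and order of convergence. In *Filtering and Control of Random Processes*. Springer, 1984.

[Pro05] P. Protter. *Stochastic Integration and Differential Equations*, 2nd edition. Springer, 2005.

[PW24a] S. Pathiraja and P. Wacker. Connections between sequential Bayesian inference and evolutionary dynamics. arXiv:2411.16366.

[PW24b] S. Pathiraja and P. Wacker. Mathematical description of continuous time and space replicator-mutator equations for quadratic fitness landscapes. arXiv:2412.08178.

[SZY26] Z. Sun, S. Zhou and S. S.-T. Yau. Well-posedness of filtering equations in weighted Sobolev spaces with unbounded system coefficients. arXiv:2609.03549.
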